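# Inverse Multidimensional Scaling for Several Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Leeuw and Groenen (1997) determined the dissimilarities for which one given configuration is a stationary point of STRESS. We ask when $m$ given configurations of $n$ points in $p$ dimensions, $2\le p<n$, form the complete set of global minimizers, up to congruence. Let $N=n(n-1)/2$ and $\nu=np-p(p+1)/2$. If $m\nu\le N$, then for unit weights this can be achieved for a nonempty, relatively open set of $m$-tuples of configurations of equal size. For each such tuple the dissimilarities that achieve it form a convex set of dimension $N-m\nu$. If $m\nu>N$, then for any positive weights almost no $m$-tuple can even be made stationary. With unit weights and $mp$ additional objects, any $m$ configurations can be prescribed as parts of the global minimizers.

**Keywords:** Metric multidimensional scaling; Inverse map; Global minima; Rigidity.

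## 1. Introduction

Metric multidimensional scaling (MDS) represents $n$ objects by points $x_1,\dots,x_n$ in $R^p$, the rows of a *configuration* $\mathbf X$. Given nonnegative *dissimilarities* $\delta_{ij}$ and positive *weights* $w_{ij}$, it minimizes the raw STRESS of Kruskal (1964),

$$\sigma(\mathbf X,\Delta)\triangleq\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(\mathbf X))^2, \tag{1.1}$$

where $d_{ij}(\mathbf X)=|x_i-x_j|$. Throughout we assume $2\le p\le n-1$, and we put

$$N\triangleq\tfrac12n(n-1),\qquad \nu\triangleq np-\tfrac12p(p+1).$$

We regard $\Delta$ and the distances $\mathbf D(\mathbf X)$ as vectors in $R^N$, with the inner product given by the weights. Configurations with the same distances are *congruent*. The *size* of $\mathbf X$ is $\eta(\mathbf X)\triangleq\|\mathbf D(\mathbf X)\|$. A configuration is *proper* if its points are distinct and affinely span $R^p$.

Inverse MDS starts from the solutions and asks for the data. For fixed weights and a tuple $\mathcal X=(\mathbf X_1,\dots,\mathbf X_m)$ of proper configurations, define

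$$X^+_{stationary}(\mathcal X)\triangleq\{\Delta\ge0\mid\text{every }\mathbf X_k\text{ is a stationary point}\}; \tag{1.2}$$

$$X^+_{global}(\mathcal X)\triangleq\{\Delta\ge0\mid\text{the global minimizers are exactly the }\mathbf X_k\text{, up to congruence}\}. \tag{1.3}$$

The Inverse Theorem of De Leeuw and Groenen (1997, Theorem 3.1) describes (1.2) for $m=1$. It is a polytope of dimension $N-\nu$. For several configurations they counted dimensions, assuming general position and leaving nonnegativity aside, and arrived at

$$m\le\frac{n(n-1)}{n(n-1)-(n-p)(n-p-1)}=\frac N\nu. \tag{1.4}$$

They raised, without proof, the possibility that this inequality, their (3.18), bounds the number of stationary points. They treated global minima only in full-dimensional scaling. De Leeuw (2012) and De Leeuw, Groenen, and Mair (2016) extend this analysis, and Mair, Groenen, and De Leeuw (2022) provide software. As far as we know, it has not been determined how many configurations can be prescribed as global minimizers.

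We show that (1.4) is the exact limit on the number of configurations that can be prescribed and varied independently of one another. If (1.4) holds and the weights are one, then (1.3) has dimension $N-m\nu$ for a nonempty, relatively open set of tuples of equal size. If (1.4) fails, then even (1.2) is almost always empty. Thus nonnegativity, global optimality, and the exclusion of all other global minimizers together lower neither the threshold nor, on that open set, the dimension.

Several ideas from other fields are related to this problem. The data for which $\mathbf X$ is globally optimal form a Voronoi cell, in the sense of Cifuentes, Ranestad, Sturmfels, and Weinstein (2022). Convexity, and the case $m=1$ of our theorem, are standard facts about such cells. The algebraic behavior of unsquared distances, whose square roots can be chosen independently for $p\ge2$, is studied by Gkioulekas, Gortler, Theran, and Zickler (2020). Matroid unions are connected with sums of tangent spaces by Mohammadi, Sidman, and Theran (2025), and with rigidity in product norms by Dewar and Kitson (2023). Garamvölgyi, Jordán, Király, and Villányi (2025, Lemma 2.1) pack $m$ rigid spanning graphs into the complete graph when $n\ge2mp$, which is a combinatorial relative of (1.4).

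Rank counts for generic configurations do not produce minimizers, however. The main work below is the construction of tied global minimizers whose tangent spaces are independent. We begin with the local theory.

## 2. Using Tangent Spaces

Write $[z]\triangleq z/|z|$, and let $\mathbf R(\mathbf X)$ be the derivative of $\mathbf D$ at a proper $\mathbf X$. For an $n\times p$ matrix $\mathbf V$ with rows $v_i$,

$$(\mathbf R(\mathbf X)\mathbf V)_{ij}=[x_i-x_j]'(v_i-v_j). \tag{2.1}$$

The *trivial motions* of $\mathbf X$ are the $\mathbf V$ with $v_i=c+\mathbf Kx_i$ and $\mathbf K$ skew-symmetric. If the points affinely span $R^p$, these are the only solutions of the equations $(x_i-x_j)'(v_i-v_j)=0$, $i<j$. Hence the *tangent space* $T(\mathbf X)$, the range of $\mathbf R(\mathbf X)$, has dimension $\nu$. A proper $\mathbf X$ is stationary if and only if

$$\Delta\in\mathbf D(\mathbf X)+T(\mathbf X)^\perp, \tag{2.2}$$

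which is the Inverse Theorem in geometric form. Since $\mathbf D(\mathbf X)=\mathbf R(\mathbf X)\mathbf X$, a stationary point satisfies

$$\sigma(\mathbf X,\Delta)=\|\Delta\|^2-\eta^2(\mathbf X). \tag{2.3}$$

Configurations can therefore be global minimizers together only if they have equal size.

It is convenient to allow any real $\Delta$ and to minimize

$$\psi(\mathbf X,\Delta)\triangleq\tfrac12\eta^2(\mathbf X)-\langle\Delta,\mathbf D(\mathbf X)\rangle=\tfrac12(\sigma(\mathbf X,\Delta)-\|\Delta\|^2).$$

Let $S(\mathbf X)$ be the orthogonal complement of the trivial motions. We call a stationary point *regular* if its points affinely span $R^p$, if $\delta_{ij}=0$ whenever $x_i=x_j$, and if the Hessian is positive definite on $S(\mathbf X)$. Coincident points are permitted, because a pair with $\delta_{ij}=0$ contributes only a quadratic term.

**Lemma 2.1 (Persistence).** *Suppose the global minimizers for $\Delta_0$ are, up to congruence, $\mathbf X_1,\dots,\mathbf X_m$, and all are regular.*

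(a) *As $\Delta\to\Delta_0$, every global minimizer for $\Delta$ is congruent to some $\mathbf X_k+\mathbf V$, with $\mathbf V\in S(\mathbf X_k)$ tending to zero.*

(b) *Let $\Delta$ be close to $\Delta_0$ and differ from it only on pairs that are distinct in every $\mathbf X_k$. Then $\mathbf X_k+S(\mathbf X_k)$ has a unique stationary point $\mathbf X_k(\Delta)$ near $\mathbf X_k$. It is regular and analytic in $\Delta$, and its value $\psi(\mathbf X_k(\Delta),\Delta)$ has differential $-\langle\mathbf D(\mathbf X_k(\Delta)),\cdot\rangle$. Every global minimizer is congruent to one of the $\mathbf X_k(\Delta)$.*

*Proof.* Centered minimizers are bounded for bounded $\Delta$, and their limit points are minimizers for $\Delta_0$. The congruent copy of a configuration that is closest to $\mathbf X_k$ lies in $\mathbf X_k+S(\mathbf X_k)$. This proves (a).

For (b), apply the analytic implicit function theorem on $\mathbf X_k+S(\mathbf X_k)$. A critical point on this affine space is stationary, because $S(\mathbf X_k)$ remains complementary to the trivial motions of nearby configurations. The differential follows from stationarity, and the last assertion from (a). ■

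For a tuple, we collect the directions from $j$ to $i$ in the $m$ configurations in one *stacked direction*

$$\mathbf u_{ij}\triangleq([x_i^1-x_j^1],\dots,[x_i^m-x_j^m])\in R^{mp}.$$

Superscripts indicate the configuration, and $[\,\cdot\,]$ acts blockwise on stacked vectors. Row $ij$ of

$$\mathbf R(\mathcal X)\triangleq(\mathbf R(\mathbf X_1)\mid\cdots\mid\mathbf R(\mathbf X_m)) \tag{2.4}$$

has $\mathbf u_{ij}$ in the columns of object $i$, has $-\mathbf u_{ij}$ in those of object $j$, and is zero elsewhere. The spaces $T(\mathbf X_k)$ are linearly independent if and only if (2.4) has rank $m\nu$.

## 3. The Global Inverse Map

The proof of our main result uses one construction, carried out in Sections 4 and 5, and a rank lemma from the Appendix.

**Theorem 3.1 (Global Inverse).** *Let $2\le p\le n-1$.*

(a) *Suppose $m\nu\le N$ and all weights are one. There is an open set $\mathcal O$ of $m$-tuples of proper, pairwise noncongruent configurations, containing tuples of equal size, with the following property. For each $\mathcal X\in\mathcal O$ of equal size, $X^+_{global}(\mathcal X)$ is convex, contains a $\Delta$ with all entries positive, and*

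$$\dim X^+_{global}(\mathcal X)=\dim X^+_{stationary}(\mathcal X)=N-m\nu. \tag{3.1}$$

*For $m=1$ this holds for every proper configuration and all positive weights.*

(b) *Suppose $m\nu>N$ and fix any positive weights. Then $X^+_{stationary}(\mathcal X)$ is empty for almost every $m$-tuple, and also for almost every $m$-tuple of equal size.*

*Proof.* (a) There is a positive $\Delta^*$ with exactly $m$ global minimizers $\mathbf X_k^*$ up to congruence, all proper and regular, whose tangent spaces are independent. For $m=1$ take $\Delta^*=\mathbf D(\mathbf X)$ for any proper $\mathbf X$; the Hessian form of $\psi$ is then $\|\mathbf R(\mathbf X)\mathbf V\|^2$. For $m\ge2$ this is Theorem 5.1.

Take a small open ball $B$ of positive vectors around $\Delta^*$ on which Lemma 2.1(b) applies. For $\mathcal X$ near $(\mathbf X_1^*,\dots,\mathbf X_m^*)$ the tangent spaces remain independent. Hence

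$$\mathcal A(\mathcal X)\triangleq\bigcap_k\big(\mathbf D(\mathbf X_k)+T(\mathbf X_k)^\perp\big)$$

is an affine space of dimension $N-m\nu$ that varies continuously with $\mathcal X$. It meets $B$ for all $\mathcal X$ in a small neighborhood $\mathcal O$.

If $\Delta\in\mathcal A(\mathcal X)\cap B$, then $\mathbf X_k$ is stationary and close to $\mathbf X_k^*$, so it is congruent to $\mathbf X_k^*(\Delta)$. All global minimizers are thus among the $\mathbf X_k$. If the sizes are equal, (2.3) shows that every $\mathbf X_k$ is a global minimizer. Therefore

$$\mathcal A(\mathcal X)\cap B\subseteq X^+_{global}(\mathcal X)\subseteq X^+_{stationary}(\mathcal X)\subseteq\mathcal A(\mathcal X),$$

which gives (3.1). Convexity holds because $\sigma(\mathbf Y,\Delta)-\sigma(\mathbf X_1,\Delta)$ is affine in $\Delta$ for each $\mathbf Y$.

(b) Take all coordinates of $\mathcal X$ as variables. Put $q_{ek}=d_e^2(\mathbf X_k)$ for each pair $e$, and $q_{\infty k}=\eta^2(\mathbf X_k)$ for one extra index $\infty$. These are pairwise nonproportional positive semidefinite forms of rank at least two. Let $a_{ek}$ be the gradient of $\frac12q_{ek}$, and put

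$$\mathbf r_e=\sum_ka_{ek}/\sqrt{q_{ek}}.$$

For a pair $e$ this is row $e$ of $\mathbf R(\mathcal X)$.

We apply Lemma A.2 without fixed rows. On sets $G$ of pairs, the rank function $r(G)$ is invariant under permutations of the objects, and it equals $m\nu$ on the set of all pairs. Thus $r(G)\ge|G|m\nu/N>|G|$ for nonempty $G$. Since $r(\{\infty\})\ge1$, we get $r(G)\ge|G|$ for all sets of indices, with or without $\infty$. The rows are homogeneous of degree zero, so all $N+1$ of them are independent for almost every $\mathcal X$.

For the normalized tuple $(\mathbf X_k/\eta(\mathbf X_k))_k$, the stationary equations read

$$\sum_{i<j}w_{ij}\delta_{ij}\mathbf r_{ij}=\mathbf r_\infty.$$

They have no solution when these rows are independent. A common rescaling does not affect solvability, so the assertion for equal sizes follows.

Without normalization the right side is $\sum_ka_{\infty k}$. The augmented matrix is analytic on the connected set of tuples with distinct points, and it has rank $N+1$ at some normalized tuple. It therefore has rank $N+1$ almost everywhere. ■

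In the plane, and for $m\ge2$, condition (1.4) reduces to $n\ge4m$. With 100 objects we can thus prescribe an open set of 25-tuples of equal size, but almost no 26-tuple. Equality in (1.4) also occurs. For $n=21$, $p=6$, and $m=2$, each pair in part (a) determines its dissimilarities uniquely.

## 4. Splitting a Global Minimum

From now on all weights are one. We begin with a simplex that has one vertex occupied by many objects. Objects then leave this cluster one at a time, and each departure splits one global minimizer into two.

Divide the objects into *anchors* $A=\{1,\dots,s\}$ and a *cluster* $C=\{s+1,\dots,n\}$ of size $t=n-s\ge2$. We call $\Delta_0$ a *scaffold* with $s$ anchors and $m$ solutions if it has the following properties.

- **(S1)** We have $\delta_{ij}=0$ within $C$ and $\delta_{ij}>0$ otherwise. For $a\in A$, the value $\delta_{ja}$ does not depend on $j\in C$.
- **(S2)** Up to congruence there are exactly $m$ global minimizers $\mathbf X_1,\dots,\mathbf X_m$, all regular. In each of them two points coincide if and only if both belong to $C$. The $\mathbf D(\mathbf X_k)$ are affinely independent.
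- **(S3)** For each object $i$, the stacked directions $\mathbf u_{ia}$ with $a\le\min(i-1,s)$ are linearly independent.
- **(S4)** The $p\times s$ matrices $\mathbf U_k$ with columns $[x_j^k-x_a^k]$, where $j\in C$, have rank $p$ and pairwise different kernels.

Fix a scaffold. For $\mathbf V\in S(\mathbf X_k)$, let $\bar{\mathbf V}\in S(\mathbf X_k)$ be obtained by replacing the rows in $C$ by their mean $\bar v$. Permutations of $C$ preserve the Hessian form $\mathcal H_k$ of $\psi$ at $\mathbf X_k$, so $\bar{\mathbf V}$ and $\mathbf V-\bar{\mathbf V}$ are orthogonal for this form. Differentiation gives

$$\mathcal H_k(\mathbf V)=\mathcal H_k(\bar{\mathbf V})+\sum_{j\in C}(v_j-\bar v)'\mathbf H_k(v_j-\bar v), \tag{4.1}$$

$$\mathbf H_k\triangleq n\mathbf I-\sum_{a\in A}\frac{\delta_{ja}}{d_{ja}(\mathbf X_k)}\big(\mathbf I-[x_j^k-x_a^k][x_j^k-x_a^k]'\big),\qquad j\in C. \tag{4.2}$$

Regularity makes $\mathbf H_k$ positive definite.

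We use two kinds of perturbation. The first adjusts the values of the minima:

$$\Delta(\tau)\triangleq\Delta_0+\sum_{l=2}^m\tau_l(\mathbf D(\mathbf X_l)-\mathbf D(\mathbf X_1)). \tag{4.3}$$

Let $\mathbf X_k(\tau)$ be the points given by Lemma 2.1(b), and let $\varphi_k(\tau)$ be their values of $\psi$. By uniqueness and symmetry the cluster stays coincident. The Jacobian of $(\varphi_k-\varphi_1)_{k\ge2}$ at zero is minus the Gram matrix of the directions in (4.3), so it is nonsingular.

The second perturbation separates $b\triangleq s+1$ from $L\triangleq C\setminus\{b\}$. Let $\theta=(\gamma_j,\rho_j)_{j\in L}$, with $\gamma_j\in R^s$ and $\rho_j\in R$. Define $\Gamma(\theta)\in R^N$ by

$$\Gamma_{ja}=\gamma_{ja},\qquad\Gamma_{ba}=-\sum_{j\in L}\gamma_{ja},\qquad\Gamma_{jb}=\rho_j\qquad(j\in L,\ a\in A),$$

with all other entries zero. Note that $\langle\Gamma(\theta),\mathbf D(\mathbf X_k(\tau))\rangle=0$. For $\varepsilon>0$ and $\mathbf V\in S(\mathbf X_k)$, put $z_j=v_j-v_b$ and

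$$\Phi_k(\mathbf V)\triangleq\varepsilon^{-2}\big\{\psi(\mathbf X_k(\tau)+\varepsilon\mathbf V,\ \Delta(\tau)+\varepsilon\Gamma(\theta))-\varphi_k(\tau)\big\}. \tag{4.4}$$

The entries $\Gamma_{jb}$ contribute exactly $-\sum_j\rho_j|z_j|$ to $\Phi_k$. The rest of the expression in braces is analytic and vanishes to second order in $\varepsilon$. Hence $\Phi_k+\sum_j\rho_j|z_j|$ extends analytically across $\varepsilon=0$. By (4.1), at $\varepsilon=0$ and $\tau=0$ the function $\Phi_k$ becomes

$$\Phi_k^0(\mathbf V)=\tfrac12\mathcal H_k(\bar{\mathbf V})+\sum_{j\in L}g_k(z_j;\gamma_j,\rho_j)+\frac1{2t}\sum_{\substack{i,j\in L\\ i<j}}(z_i-z_j)'\mathbf H_k(z_i-z_j), \tag{4.5}$$

$$g_k(z;\gamma,\rho)\triangleq\frac1{2t}z'\mathbf H_kz-z'\mathbf U_k\gamma-\rho|z|. \tag{4.6}$$

Here $\bar{\mathbf V}$ and the $z_j$ are independent coordinates on $S(\mathbf X_k)$.

**Lemma 4.1 (Magnification).** *Suppose that at $\theta_0$ each $\Phi_k^0$ has finitely many global minimizers, each with all $z_j\ne0$ and a positive definite Hessian. These continue to critical points $\mathbf V(\varepsilon,\theta,\tau)$ of $\Phi_k$, analytic near $(0,\theta_0,0)$. For $\varepsilon>0$ in this neighborhood, the configurations $\mathbf X_k(\tau)+\varepsilon\mathbf V(\varepsilon,\theta,\tau)$ are regular stationary points for $\Delta(\tau)+\varepsilon\Gamma(\theta)$, and every global minimizer is congruent to one of them.*

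*Proof.* Continuation and regularity follow from the implicit function theorem, as in Lemma 2.1.

Consider global minimizers along a sequence $(\varepsilon,\theta,\tau)\to(0,\theta_0,0)$ with $\varepsilon>0$. By Lemma 2.1(a), a subsequence can be written, up to congruence, as $\mathbf X_k(\tau)+\varepsilon\mathbf V$, with $k$ fixed, $\mathbf V\in S(\mathbf X_k)$, and $\varepsilon\mathbf V\to0$. Regularity of $\mathbf X_k$ and the Lipschitz continuity of $\mathbf D$ give constants $c_1,c_2>0$ with

$$0=\Phi_k(\mathbf 0)\ge\Phi_k(\mathbf V)\ge c_1|\mathbf V|^2-c_2|\mathbf V|.$$

Thus $\mathbf V$ is bounded. It minimizes $\Phi_k$, and $\Phi_k\to\Phi_k^0$ uniformly on bounded sets, so its limit points minimize $\Phi_k^0$. Local uniqueness in the implicit function theorem completes the proof. ■

We call these configurations *branches*. A branch has value $\varphi_k(\tau)+\varepsilon^2\omega$, where the critical value $\omega$ of $\Phi_k$ is analytic in $(\varepsilon,\theta,\tau)$.

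**Theorem 4.2 (Splitting).** *For $1\le m\le n-p-1$ there is a scaffold with $m$ solutions and $s=p+m-1$ anchors.*

*Proof.* We use induction on $m$, with the additional requirement that the eigenvalues of $\mathbf H_1$ satisfy

$$h_1<h_2<\dots<h_p<(1+1/t)h_1. \tag{4.7}$$

For $m=1$, place the cluster at the origin. Place the $p$ anchors at unit vectors with Gram matrix $\mathbf I+\kappa\mathbf J$, where $\mathbf J$ is the adjacency matrix of a path and $\kappa>0$ is small. Let $\Delta_0$ be the resulting distances. Only congruent configurations have zero STRESS. The Hessian form vanishes only if the cluster moves as one point and the edge lengths of the simplex are unchanged to first order, so the minimizer is regular. Properties (S1)–(S4) follow. Finally $\mathbf H_1=t\mathbf I+\mathbf U_1\mathbf U_1'$, and $\mathbf J$ has distinct eigenvalues, which gives (4.7).

Now take a scaffold with $m$ solutions and $t\ge3$ that satisfies (4.7). The kernels in (S4) are different and have equal dimension. We can therefore choose $\gamma$ with $\mathbf U_1\gamma=0$ and $\mathbf U_k\gamma\ne0$ for $k\ge2$. Set all $\gamma_j=\gamma$ and all $\rho_j=\rho$, with $\rho>0$ small and fixed.

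By (4.5), the minimizers of $\Phi_k^0$ have $\bar{\mathbf V}=\mathbf 0$ and all $z_j$ equal to one minimizer of $g_k$. Their Hessian is positive definite if that of $g_k$ is.

- For $k\ge2$, at $\rho=0$ the function $g_k$ is a strictly convex quadratic with nonzero minimizer. For small $\rho$ it has a unique global minimizer, which is nonzero and has a positive definite Hessian.
- For $k=1$, let $\mathbf e$ be a unit eigenvector for $h_1$. The global minimizers are $\pm(t\rho/h_1)\mathbf e$. The Hessian there is $(\mathbf H_1-h_1(\mathbf I-\mathbf{ee}'))/t$, which is positive definite because $h_1$ is simple.

Lemma 4.1 gives $m+1$ branches, which we label $+,-,2,\dots,m$. To tie their values, choose $\tilde\gamma$ with $\mathbf U_1\tilde\gamma=\mathbf e$, replace $\gamma$ by $\gamma+\xi\tilde\gamma$, and consider

$$\varphi_k(\tau)-\varphi_1(\tau)+\varepsilon^2(\omega_k-\omega_+)=0\quad(k\ge2),\qquad\omega_--\omega_+=0. \tag{4.8}$$

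These equations hold at $(\varepsilon,\tau,\xi)=0$. Their Jacobian in $(\tau,\xi)$ at that point is block triangular. Its diagonal blocks are the nonsingular matrix found after (4.3) and the scalar $2(t-1)t\rho/h_1$. So (4.8) has a solution for small $\varepsilon>0$, tending to zero with $\varepsilon$. At this solution all $m+1$ branches are global minimizers, and there are no others.

We check that this is a scaffold with anchors $A\cup\{b\}$ and cluster $L$. Property (S1) is immediate. The points of $L$ coincide by symmetry and uniqueness, and all other pairs are distinct. For small fixed $\varepsilon>0$, the $m$ differences between the values of the branches have a nonsingular Jacobian in $(\tau,\xi)$, by (4.8). Each value has gradient $-\mathbf D$ with respect to $\Delta$, so the $m+1$ distance vectors are affinely independent. This proves (S2).

The remaining conditions are open, and we check them in the limit $\varepsilon\to0$. The stacked directions from old anchors tend to their old values, with block 1 repeated in blocks $+$ and $-$. For $j\in L$, the new direction $\mathbf u_{jb}$ has $\mathbf e$ and $-\mathbf e$ in these two blocks. It is therefore independent of the others, which gives (S3).

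Each $\mathbf U_k$ gains a column. Different old kernels remain different. The matrices $(\mathbf U_1\mid\mathbf e)$ and $(\mathbf U_1\mid-\mathbf e)$ also have different kernels, as the vector $(\tilde\gamma,-1)$ shows. This gives (S4).

Finally, on branch $+$ the matrix (4.2) tends to $\mathbf H_1-(h_1/t)(\mathbf I-\mathbf{ee}')$. By (4.7) its eigenvalues are

$$h_2-h_1/t<\dots<h_p-h_1/t<h_1.$$

The inequality $h_1<(1+\frac1{t-1})(h_2-h_1/t)$ is equivalent to $h_1<h_2$. Thus (4.7) holds for cluster size $t-1$, with branch $+$ as the new first solution. ■

The theorem gives 97 global minimizers for 100 objects in the plane, so (1.4) does not bound the number of solutions. It bounds the number that can be varied independently.

## 5. Dissolving the Cluster

We now separate all remaining objects of the cluster, keeping the minima tied. Because equality is allowed in (1.4), every row of (2.4) may be needed.

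**Theorem 5.1 (Independent).** *Let $m\ge2$ and $m\nu\le N$. For unit weights there is a positive $\Delta^*$ with exactly $m$ global minimizers up to congruence. They are proper and regular, and their tangent spaces are linearly independent.*

*Proof.* Since $\nu=N$ for $n=p+1$, we have $n>p+1$. The hypothesis then gives

$$2mp\le n+\frac{n(p-1)}{2n-p-1}<n+p-1.$$

Thus $n\ge2mp-p+2$. Theorem 4.2 supplies a scaffold with $s=p+m-1$, and

$$|L|=n-p-m\ge mp+(m-2)(p-1)\ge mp,\qquad s<mp. \tag{5.1}$$

Put $\Lambda_k\triangleq\mathbf H_k^{-1}\mathbf U_k$. Let $\Lambda$ be the $mp\times s$ matrix that stacks the $\Lambda_k$, and let $\mathbf H$ be the direct sum of the $\mathbf H_k$. By (S4), the quadratic forms $|\Lambda_k\beta|^2$ have rank $p$ and are pairwise nonproportional. Lemma A.1(a) gives

$$c'[\Lambda\beta]\ne0\ \text{ for almost all }\beta\in R^s,\quad\text{whenever }0\ne c\in R^{mp}. \tag{5.2}$$

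*Step 1. A family with tied minima.* We now let the $\gamma_j$ and $\rho_j$ vary separately, and make the invertible substitution $\beta_j=\gamma_j+\sum_{i\in L}\gamma_i$. The critical points of (4.5) satisfy $\bar{\mathbf V}=\mathbf 0$ and $\mathbf H_kv_j=\mathbf U_k\gamma_j+\rho_j[z_j]$ for $j\in L$. Since $v_b=-\sum_{j\in L}v_j$, we obtain, in stacked form,

$$z_j=\Lambda\beta_j+\rho_j\mathbf H^{-1}[z_j]+\sum_{i\in L}\rho_i\mathbf H^{-1}[z_i]. \tag{5.3}$$

Let $\Omega_0$ be the set of $(\varepsilon,\theta)$ with $\varepsilon=0$, all $\rho_j=0$, and all $\Lambda_k\beta_j\ne0$. It is connected, because we have removed finitely many subspaces of codimension $p\ge2$ from a linear space. On $\Omega_0$ each $\Phi_k^0$ is a strictly convex quadratic, minimized at $z_j^k=\Lambda_k\beta_j$.

Lemma 4.1 gives one branch for each $k$. The equations that make the values $\varphi_k(\tau)+\varepsilon^2\omega_k$ equal determine $\tau=\tau(\varepsilon,\theta)$, with $\tau(0,\theta)=0$. By local uniqueness these solutions define analytic functions on a connected open neighborhood $\Omega$ of $\Omega_0$. For $\varepsilon>0$, close enough to any given point of $\Omega_0$, the branches are exactly the global minimizers.

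Call row $ij$ of (2.4) *fixed* unless both $i$ and $j$ are in $L$. Using $\mathbf u_{jb}=[z_j]$, the fixed rows are analytic on $\Omega$, including at $\varepsilon=0$. If a matrix is analytic on $\Omega$, a lower bound for its rank at one point holds on an open dense set. We then say that it holds *generically*.

*Step 2. The fixed rows are generically independent.* By (S3), (5.2), and $s<mp$, there is a point of $\Omega_0$ at which, for every $i$, the vectors $\mathbf u_{ia}$ with $a\le\min(i-1,s+1)$ are independent. Suppose a nontrivial combination of fixed rows vanishes there, and let $i$ be the largest object that occurs in it. The columns of object $i$ then give a dependence among these vectors, a contradiction.

*Step 3. For each $a\in A\cup\{b\}$, the vectors $\mathbf u_{ja}$, $j\in L$, generically span $R^{mp}$.* For $a=b$ this follows from (5.2) and $|L|\ge mp$.

Let $a\in A$. Block $k$ of $\mathbf u_{ja}$ is $[y_k+\varepsilon z_j^k]$, where $y_k=x_b^k-x_a^k$ does not depend on $j$. Let $\mathbf P_k$ be the orthogonal projector on $y_k^\perp$. The components of this block along $y_k$ and orthogonal to $y_k$ are

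$$1-\varepsilon^2\frac{|\mathbf P_kz_j^k|^2}{2|y_k|^2}+O(\varepsilon^3)\qquad\text{and}\qquad\varepsilon\frac{\mathbf P_kz_j^k}{|y_k|}+O(\varepsilon^2).$$

Form the matrix with these components in row $j$. Subtract the first component of block 1 from the first components of the other blocks, and divide the resulting differences by $\varepsilon^2$. Divide the orthogonal components by $\varepsilon$. Now let $\varepsilon\to0$, so that $y_k$ and $\mathbf P_k$ take their values in the scaffold. The columns become the values at the $z_j$ of a basis of the space $\mathcal P$ of polynomials

$$f(z)=c_0+\sum_k\big(c_k'z^k+\alpha_k|\mathbf P_kz^k|^2\big),\qquad c_k\perp y_k,\quad\sum_k\alpha_k|y_k|^2=0.$$

This space has dimension $mp$. It suffices to find $(0,\theta)\in\Omega$ at which the limiting matrix has rank $mp$.

The space $\mathcal P$ is invariant under translations, so we may drop the last term of (5.3), which is common to all $j$. We are then evaluating $\mathcal P$ at the points

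$$\Lambda\beta_j+\rho_j\mathbf H^{-1}[\Lambda\beta_j]+O(|\rho|^2).$$

Write $\mathcal P=\mathcal P_0\oplus\mathcal P_1$, where $\mathcal P_0$ consists of all polynomials in $\mathcal P$ that vanish on the range of $\Lambda$, and choose a basis accordingly. Replace $\rho$ by $\lambda\rho$, divide the columns belonging to $\mathcal P_0$ by $\lambda$, and let $\lambda\to0$. Row $j$ now has entries $f(\Lambda\beta_j)$ for $f\in\mathcal P_1$, and $\rho_j\dot f(\beta_j)$ for $f\in\mathcal P_0$, where

$$\dot f(\beta)\triangleq\sum_k\frac{(c_k+2\alpha_k\mathbf P_k\Lambda_k\beta)'\mathbf H_k^{-1}\Lambda_k\beta}{|\Lambda_k\beta|}. \tag{5.4}$$

We claim that these entries are linearly independent functions of $(\beta_j,\rho_j)$. In a linear relation, putting $\rho_j=0$ shows that the part in $\mathcal P_1$ is zero. There remains an $f\in\mathcal P_0$ with $\dot f\equiv0$. By Lemma A.1(a), every numerator in (5.4) vanishes identically. Since $\Lambda_k$ is onto,

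$$c_k'\mathbf H_k^{-1}z+2\alpha_kz'\mathbf P_k\mathbf H_k^{-1}z=0\qquad\text{for all }z\in R^p.$$

The linear part gives $c_k=0$. A nonzero $z\perp y_k$ then gives $\alpha_k=0$. So $f$ is constant, and since $f\in\mathcal P_0$ it is zero. This proves the claim.

For $mp$ independent functions there are $mp$ points at which their matrix of values is nonsingular. Because $|L|\ge mp$, we can include these points among the $(\beta_j,\rho_j)$. Taking first $\lambda$ and then $\varepsilon$ small proves Step 3.

*Step 4. The rows within $L$.* Let $E$ be the set of pairs in $L$. For $e=ij\in E$, let $a_{ek}$ be the row vector representing

$$(\mathbf V_1,\dots,\mathbf V_m)\mapsto(z_i^k-z_j^k)'(v_i^k-v_j^k),$$

and put $q_{ek}=|z_i^k-z_j^k|^2$. If $\varepsilon>0$ and all $q_{ek}>0$, row $e$ of (2.4) is $\sum_ka_{ek}/\sqrt{q_{ek}}$.

The fixed rows and all the $a_{ek}$ together have generic rank $m\nu$. To see this, take a generic point with $\varepsilon>0$ and a vector $(\mathbf V_1,\dots,\mathbf V_m)$ annihilated by these rows. In each configuration the points of $L$ affinely span $R^p$, because $\Lambda_k$ is onto and $|L|\ge p+1$. After subtracting trivial motions, we may therefore assume that every $\mathbf V_k$ vanishes on $L$. For $a\in A\cup\{b\}$, the fixed rows then give $\mathbf u_{ja}'(v_a^1,\dots,v_a^m)=0$ for all $j\in L$. By Step 3, all $v_a^k$ vanish. Thus the kernel consists exactly of the trivial motions.

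Choose as origin a point of $\Omega_0$ at which all $\beta_j$ are equal. There all $z_i^k-z_j^k$ vanish, so each $q_{ek}$ is a positive semidefinite quadratic form $Q_{ek}$ plus higher-order terms. On the subspace $\varepsilon=0$, $\rho=0$, this form is $|\Lambda_k(\beta_i-\beta_j)|^2$. By (S4), the $Q_{ek}$ have rank at least two and are pairwise nonproportional.

A permutation of $L$ fixes this origin. By uniqueness of the branches, it acts on our family by permuting parameters, rows, and columns. The rank function $r$ of Lemma A.2 is therefore invariant under a group that is transitive on $E$. There are $N-|E|$ independent fixed rows, and $r(E)=m\nu-(N-|E|)$. By that lemma, close to the origin on almost every ray, the rank of (2.4) is at least

$$N-|E|+\min\{|E|,\ m\nu-N+|E|\}=\min\{N,m\nu\}=m\nu.$$

Choose such a ray with $\varepsilon>0$ and all $\rho_j>0$, and take a point on it close to the origin. The $m$ global minimizers at this point are proper and regular, and their tangent spaces are independent.

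*Step 5. Positivity.* All dissimilarities are now positive except those within $L$, which are zero. Increase the latter by a small amount. Lemma 2.1(b) applies, because the minimizers are proper. The values can be tied again by a small change in the directions (4.3), because the relevant Jacobian is close to the nonsingular one for the scaffold. These directions vanish within $C$, so all dissimilarities are positive. The rank is still $m\nu$. ■

## 6. Arbitrary Configurations

The open set in Theorem 3.1(a) is one that we construct. If a limited number of objects may be added, the configurations can be chosen without any restriction.

**Theorem 6.1 (Arbitrary).** *Let $p\ge2$, and let $\mathbf Y_1,\dots,\mathbf Y_m$ be any configurations of $n_0\ge2$ points in $R^p$. For $n=n_0+mp$ objects and unit weights, there is a $\Delta\ge0$ with exactly $m$ global minimizers up to congruence, such that the last $n_0$ points of the $k$th minimizer are congruent to $\mathbf Y_k$.*

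*Proof.* Start with the scaffold of Theorem 4.2. As long as $s<mp$, we add an anchor without adding a solution, as follows. Statement (5.2) holds for every scaffold, so we can choose $\gamma$ with all $\Lambda_k\gamma\ne0$ and with $[\Lambda\gamma]$ outside the span of the $\mathbf u_{ja}$, $a\in A$. Set all $\gamma_j=\gamma$ and all $\rho_j=\rho>0$. For small $\rho$, each $g_k$ has a unique global minimizer, close to $t\Lambda_k\gamma$ and with positive definite Hessian. Apply Lemma 4.1 and tie the values by means of $\tau$.

For small $\varepsilon$ the result is a scaffold with cluster $L$. Indeed, the cluster stays coincident by symmetry, and affine independence and (S4) persist by continuity. Property (S3) holds because $\mathbf u_{jb}$ is close to $[\Lambda\gamma]$.

We arrive at $s=mp$ and $|C|=n_0$. By (S3), $\Lambda$ is now invertible. Set all $\rho_j=0$ and apply Lemma 2.1(b) to $\Delta(\tau)+\Gamma(\theta)$. Consider the map that sends $((\gamma_j)_{j\in L},\tau)$ to the stacked vectors $x_j-x_b$, $j\in L$, and to the $m-1$ differences of values.

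By the computation leading to (5.3), the linear part of $x_j-x_b$ at zero is $\Lambda\beta_j$. The linear part of the differences of values depends only on $\tau$, and is nonsingular. So the map is a local diffeomorphism.

For small $\varepsilon>0$ we can therefore make all values equal and have $x_j^k-x_b^k=\varepsilon(y_j^k-y_b^k)$, where the points of $\mathbf Y_k$ are indexed by $C$. Dividing the dissimilarities and the configurations by $\varepsilon$ gives the result. ■

Some questions remain open. For $m\ge2$ we have not described all tuples for which (1.3) is nonempty, and we have no estimate of the size of $\mathcal O$. The construction uses the symmetry of equal weights. Unidimensional scaling is not covered.

## Appendix

We collect two algebraic tools. Both are applications of classical results.

**Lemma A.1 (Radicals).** *Let $Q_1,\dots,Q_l$ be pairwise nonproportional positive semidefinite quadratic forms in $\theta$, each of rank at least two. For $I\subseteq\{1,\dots,l\}$ put $Q_I=\prod_{i\in I}Q_i$.*

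(a) *If the polynomials $g_I$ are not all zero, then $\sum_Ig_IQ_I^{-1/2}$ is nonzero almost everywhere.*

(b) *Let $q_i=Q_i+O(|\theta|^3)$ and $g_I$ be analytic near zero, with the $g_I$ not all identically zero, and put $q_I=\prod_{i\in I}q_i$. Then, for almost every $\theta$ and all sufficiently small $\lambda>0$, the $q_i$ are positive and $\sum_Ig_Iq_I^{-1/2}$ is nonzero at $\lambda\theta$.*

*Proof.* A positive semidefinite form of rank at least two is irreducible over the reals. Hence no nonempty product $Q_I$ is a square in the field of real rational functions. By Kummer theory (Lang 2002, Chapter VI, Section 8), adjoining the $l$ square roots then gives an extension of degree $2^l$. So the $Q_I^{-1/2}$ are linearly independent over that field. The sum in (a) is thus a nonzero analytic function on the connected set where all $Q_i>0$, which proves (a).

For (b), let $G_I$ be the lowest homogeneous part of each nonzero $g_I$, and let $\mu$ be the least value of $\deg G_I-|I|$. As $\lambda\to0$, the sum at $\lambda\theta$, divided by $\lambda^\mu$, tends to the sum of $G_I(\theta)Q_I(\theta)^{-1/2}$ over the $I$ that attain $\mu$. Now apply (a). ■

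**Lemma A.2 (Rank).** *Suppose that $f$ fixed rows, and further rows $a_{ek}$ for $e\in E$ and $1\le k\le m$, are analytic near zero. Compute ranks over the field of quotients of analytic germs. Assume that the fixed rows are independent, and let $r(G)$ be the rank of $\{a_{ek}\mid e\in G,\ 1\le k\le m\}$ modulo the fixed rows. Let the functions $q_{ek}$ satisfy the conditions of Lemma A.1(b).*

*Then, close to zero on almost every ray, the fixed rows and the rows $\sum_ka_{ek}/\sqrt{q_{ek}}$ together have numerical rank at least*

$$f+\min_{G\subseteq E}\{r(G)+|E\setminus G|\}. \tag{A.1}$$

*If $r$ is invariant under a group that is transitive on $E$, then $r(G)\ge|G|\,r(E)/|E|$, and (A.1) equals $f+\min\{|E|,r(E)\}$.*

*Proof.* We use Rado's theorem in its defect form (Rado 1942; Perfect 1969). It says that the minimum in (A.1) is the largest size of a set $E_0\subseteq E$ with representatives $a_{e,k(e)}$, $e\in E_0$, that are independent modulo the fixed rows. Choose a nonzero maximal minor of the fixed rows and these representatives.

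Replace each representative by $\sum_ka_{ek}/\sqrt{q_{ek}}$ and expand the minor by multilinearity. Different choices of an index $k$ for each $e\in E_0$ give different products of square roots, and at least one coefficient is nonzero. Lemma A.1(b) proves the first assertion.

The second is a standard symmetry argument. The function $r(G)-|G|\,r(E)/|E|$ is submodular, so the union of its minimizers is a minimizer. This union is invariant under the group, and is therefore empty or equal to $E$. In both cases the minimum is zero. Substitution in (A.1) finishes the proof. ■
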